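# How Many Categories Does the Linear Feasibility Test Need? An Inverse-Square Law for Normally Distributed Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Feasibility Test decides whether outputs with finitely many values are selectively influenced by their inputs. Continuous outputs must first be grouped into categories. How large a violation of selectivity can escape every grouping into $r$ categories? We study this question, on the population level, for jointly normal outputs that satisfy marginal selectivity. A violation is measured by its *deficit*, the least variance of independent noise that restores selectivity when added to the standardized outputs. Over all finite designs, the supremum of the deficits that escape is $(\sqrt3\pi/2+o(1))\,r^{-2}$. The order $r^{-2}$ is attained already in the $3\times3$ design. This holds even if categories are arbitrary Borel sets and their number is limited at only one of the six factor points. For two-factor designs a dichotomy follows. If the graph of the design has no $K_4$ minor, a theorem of Laurent implies that a median split detects every violation. We prove that in all other two-factor designs no fixed number of categories does.

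## 1. Introduction

Consider the hypothesis expressed by the diagram

$$
\boxed{\begin{array}{ccc}\alpha_1&\cdots&\alpha_n\\ \downarrow&&\downarrow\\ A_1&\cdots&A_n\end{array}}\tag{1}
$$

It says that each random output depends on its own factor only, although the outputs may share sources of randomness. Dzhafarov and Kujala (2011) showed that for outputs with finitely many values the hypothesis is decided by a linear program, the Linear Feasibility Test (LFT). They recommended the test for general use, since any output can be discretized. They also warned that a diagram accepted at one discretization may be rejected at another.

This leaves two questions. How fine must a discretization be? And can a good choice of categories make up for their small number?

We take up these questions for normally distributed outputs. This is the case that motivates their paper, and it is one in which the truth of (1) can be established independently of the test. The size of a violation is measured by the deficit (Definition 2.1). For normal systems satisfying marginal selectivity we prove the following.

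1. In any finite design, a deficit greater than $2\sqrt3\pi/(r-1)^2$ is detected by some partition of the outputs into $r$ intervals (Theorem 3.2).
2. In the $3\times3$ design, a deficit of $c/r^2$, with $c>0$ an absolute constant, can escape all partitions into $r$ Borel sets (Theorem 4.4).
3. In a two-factor design, either two categories always suffice or no fixed number does (Theorem 4.6).
4. Over all finite designs, with any number of factors, the supremum of the undetectable deficits is asymptotic to $\sqrt3\pi/(2r^2)$ (Theorem 5.1).

### 1.1 An illustration: Three stimuli against three

In a model of the kind introduced by Thurstone (1927), let $A$ and $B$ be the images of stimuli $\alpha$ and $\beta$, each of which has three values. Let $(A,B)$ be standard bivariate normal at all nine treatments, with correlations

$$
\rho=(1+\varepsilon)\,O,\qquad O=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},\tag{2}
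$$

where $\varepsilon>0$ is small. The matrix $O$ is orthogonal. If the influences were selective, the six images could be realized as two jointly distributed vectors $H^\alpha,H^\beta\in\mathbb R^3$, and we would have

$$
\mathrm E\,|H^\alpha-OH^\beta|^2=6-6(1+\varepsilon)<0.\tag{3}
$$

So they are not selective.

Suppose, however, that $(1+\varepsilon)^2\le9/8$ and that one value of $\beta$ is deleted. The two remaining correlations in each row have a sum of squares at most 1. We can therefore take the two images of $\beta$ to be independent, and obtain each image of $\alpha$ as a linear combination of them plus noise. The same holds with $\alpha$ and $\beta$ exchanged. In particular, every $2\times2$ subdesign is selective. Hence neither the cosphericity test nor any distance-type test of Dzhafarov and Kujala (2011) rejects (2), however the outputs are transformed.

The LFT does reject (2) at a sufficiently fine discretization. We will see that it needs at least a constant times $\varepsilon^{-1/2}$ categories at *each* of the six stimuli, and that this order is enough.

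### 1.2 History and related notions

The LFT implements the Joint Distribution Criterion (Dzhafarov & Kujala, 2010), whose counterpart in physics is due to Fine (1982). The dual form of the test, which we use below, appears in Garg and Mermin (1984).

For normal outputs the criterion becomes a positive semidefinite completion problem. Kujala and Dzhafarov (2008) showed that in the $2\times2$ design it is equivalent to their cosphericity test. The corresponding matrix problem for cycles was solved by Barrett, Johnson, and Tarazaga (1993).

The closest earlier result we know of is due to Laurent (1997). In the present language, she showed that pairwise tables obtained by splitting at the medians decide the completion problem exactly on the graphs with no $K_4$ minor. The positive half of our Theorem 4.6 is a translation of her theorem. Her negative result concerns one particular dichotomization. It leaves open whether other thresholds, more categories, or categories other than intervals would close the gap. Our lower bounds cover all these possibilities at once.

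In the study of missing data, compatibility of distributions and compatibility of covariance matrices have been examined by Berrett and Samworth (2023) and by Bordino and Berrett (2024), respectively. The latter authors use a semidefinite index of incompatibility related to our deficit.

The constant $\sqrt3\pi/2$ comes from quantization theory (Panter & Dite, 1951). Our upper bound uses the idea of dithering (Roberts, 1962), applied after a nonlinear change of scale (cf. Akyol & Rose, 2012). The lower bounds do not follow from quantization theory. A bound on the quantization error limits what can be learned from one quadratic inequality such as (3), whereas the LFT uses all inequalities valid for the discretized variables.

### Plan of the paper

Section 2 gives the definitions, and Section 3 proves the upper bound. Section 4 treats the $3\times3$ design and classifies the two-factor designs. It relies on two lemmas proved in the appendix. Section 5 determines the asymptotic constant. All distributions are assumed known, so sampling error plays no role.

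## 2. Basic Notions

### 2.1 Designs and normal systems

The factors $\alpha_1,\dots,\alpha_n$ are disjoint finite sets of *factor points*, with union $V$. A *treatment* contains one point of each factor. A *design* $T$ is a set of treatments in which every factor point occurs. The *graph of the design* has vertex set $V$, two points being adjacent if some treatment contains both.

A *system* assigns a joint distribution of $(A_1,\dots,A_n)$ to each treatment in $T$. By the Joint Distribution Criterion, it satisfies (1) if and only if there are jointly distributed variables $(H_i)_{i\in V}$ such that $(H_i)_{i\in\phi}$ has the assigned distribution for every $\phi\in T$. We then call the system *selective*.

A system is *normal* if its distributions are multivariate normal, possibly singular, and marginal selectivity holds. The latter means that the distribution of any set of outputs depends only on the points of their own factors. We standardize all means to 0 and all variances to 1. A normal system is then described by the correlations $\rho=(\rho_{ij})$ on the edges of the graph.

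**Definition 2.1.** The *deficit* $d(\rho)$ is the least $d\ge0$ for which some positive semidefinite $V\times V$ matrix has diagonal entries $1+d$ and entries $\rho_{ij}$ on the edges.

A normal system is selective if and only if $d(\rho)=0$. In one direction one takes the covariance matrix of $H$, and in the other a normal vector with the given matrix. It follows that $d(\rho)$ is the least variance of independent normal noise that makes the system selective when added to every output.

**Example 2.2.** The system (2) has deficit $\varepsilon$. With variances $1+d$, the computation (3) gives $d\ge\varepsilon$. Equality is achieved by $H^\beta\sim N(0,(1+\varepsilon)I)$ and $H^\alpha=OH^\beta$. □

### 2.2 Discretizations

A *discretization* assigns to each factor point a partition of $\mathbb R$ into finitely many Borel sets, called *categories*, and replaces each output by its category. The partitions may differ from point to point. The LFT is passed if and only if the discretized system is selective.

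**Definition 2.3.** A normal system is *$r$-feasible* if it passes the LFT at every discretization with at most $r$ categories per factor point. We put

$$
\varepsilon_r(T)=\sup\{d(\rho):\ \rho\text{ is an $r$-feasible normal system on }T\}.
$$

Thus $\varepsilon_r(T)=0$ means that $r$ suitably chosen categories detect every violation in the design $T$.

### 2.3 Edge families

On a connected graph with vertex set $V$, an *edge family* $u$ consists of an integrable function $u_e=u_{ij}(x_i,x_j)$ for each edge $e=\{i,j\}$. It is *consistent* if

$$
u_i(x_i)=\int u_{ij}(x_i,x_j)\,dx_j
$$

does not depend on the neighbor $j$ of $i$. For an integrable function $\mu$ on $\mathbb R^V$, we write $\Pi\mu$ for the consistent family of its marginals on the edges. Relations between densities are understood almost everywhere. The same terms apply to finite tables, with sums in place of integrals.

We use Farkas's lemma in the following form. Finite probability tables $(P_e)$ are the edge marginals of a joint distribution if and only if

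$$
\sum_e\mathrm E_{P_e}[f_e]\ge0\quad\text{whenever}\quad\sum_ef_e\ge0\text{ at every tuple of categories}.\tag{4}
$$

## 3. What $r$ Categories Reveal

Let $X$ be a standard normal variable and $\Phi$ its distribution function.

**Lemma 3.1.** *For each $r\ge2$ there is a random step function $q$ on $\mathbb R$, with at most $r-1$ jumps, such that $\mathrm E\,q(x)=x$ for every $x$. With $q$ independent of $X$, the error $D_r^*=\mathrm E(q(X)-X)^2$ satisfies*

$$
D_r^*\le\frac{2\sqrt3\pi}{(r-1)^2},\qquad \lim_{r\to\infty}r^2D_r^*=\frac{\sqrt3\pi}2.
$$

*Proof.* Let $m=r-1$, and let $g$ be the density of $N(0,3)$. For $0<u<1$ put $t=\sqrt3\,\Phi^{-1}(u)$ and

$$
\psi_x(u)=\frac{\Phi(t)-\mathbf 1[t\ge x]}{g(t)}.
$$

With $U$ uniform on $(0,1)$, define

$$
q(x)=\frac1m\sum_{k=0}^{m-1}\psi_x\!\left(\frac{k+U}m\right).
$$

This function of $x$ has $m$ jumps, and

$$
\mathrm E\,q(x)=\int_0^1\psi_x(u)\,du=\int_{\mathbb R}\big(\Phi(t)-\mathbf 1[t\ge x]\big)\,dt=x.
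$$

The function $\Phi/g$ is increasing, because $\Phi'(t)+t\Phi(t)/3>0$. By symmetry, so is $(\Phi-1)/g$. Hence $\psi_x$ increases except for one jump of size $-1/g(x)$, at a point $u_x$. It tends to 0 at both ends of $(0,1)$. As a periodic function it therefore has derivative $(\mu_x-\delta_{u_x})/g(x)$, where $\mu_x$ is an absolutely continuous probability measure. Parseval's identity gives

$$
\mathrm E(q(x)-x)^2=\sum_{j\ne0}|\hat\psi_x(jm)|^2
=\frac1{m^2g(x)^2}\sum_{j\ne0}\frac{|\hat\mu_x(jm)-e^{-2\pi\mathrm i jmu_x}|^2}{4\pi^2j^2}.
$$

The last sum is at most $1/3$. By the Riemann–Lebesgue lemma it tends to $1/12$ as $m\to\infty$. Since $\mathrm E\,g(X)^{-2}=6\sqrt3\pi$, the bound follows, and dominated convergence gives the limit. □

**Theorem 3.2.** *For every design $T$ and every $r\ge2$, we have $\varepsilon_r(T)\le D_r^*$. More precisely, a normal system with $d(\rho)>D_r^*$ fails the LFT at some discretization into at most $r$ intervals per factor point.*

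*Proof.* Suppose that all these discretizations pass. Let $\mathcal C$ be the convex cone of arrays, indexed by vertices and edges, that can be completed to positive semidefinite matrices. Apply independent copies $q_i$ of $q$ at the factor points.

For each realization of $(q_i)$ the transformed system is selective, so its array of second moments belongs to $\mathcal C$. The mean of an integrable random vector with values in a finite-dimensional convex set belongs to that set. Hence the mean array belongs to $\mathcal C$ as well.

By unbiasedness, the diagonal entries of the mean array equal $1+D_r^*$. By unbiasedness and the independence of $q_i$ and $q_j$, its edge entries equal $\rho_{ij}$. Thus $d(\rho)\le D_r^*$. □

## 4. What $r$ Categories Conceal

### 4.1 Two lemmas

To verify (4) for all discretizations we must allow for categories of arbitrarily small probability, located arbitrarily far in the tails. The first lemma deals with these by confining any incompatibility to a bounded region.

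Given unit vectors $(v_i)_{i\in V}$, no two of them parallel, put

$$
\gamma_{ij}=\langle v_i,v_j\rangle,\qquad Q_{ij}(x_i,x_j)=x_i^2+\frac{(x_j-\gamma_{ij}x_i)^2}{1-\gamma_{ij}^2}.
$$

The standard bivariate normal density with correlation $\gamma_{ij}$ is proportional to $e^{-Q_{ij}/2}$.

**Lemma 4.1.** *Let a connected graph with at least three vertices carry unit vectors $v_i$, any three of which are linearly independent. There is $\theta\in(0,1)$ such that for every $M\ge1$ there are constants $R,C$ with the following property. Every consistent edge family $\nu$ satisfying*

$$
M^{-1}e^{-(1+\theta)Q_e/2}\le\nu_e\le Me^{-(1-\theta)Q_e/2}\tag{5}
$$

*equals $\Pi\mu$ for an integrable function $\mu$ that is nonnegative outside $[-R,R]^V$ and at least $-C$ inside it.*

The second lemma is the source of the exponent 2. It compares the integral of a nonnegative function over a cube with its integral over part of a three-dimensional subspace.

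**Lemma 4.2.** *Let $o$ be a $k\times3$ matrix with no zero entries, and let $R\ge1$. There are constants $L,C$, depending only on $o$ and $R$, with the following property. Let*

$$
F(a,b)=f_0(b)+\sum_{i=1}^k\sum_{j=1}^3f_{ij}(a_i,b_j),\qquad a\in\mathbb R^k,\ b\in\mathbb R^3,
$$

*be nonnegative everywhere, with all terms bounded and Borel. Suppose that the terms $f_{i1}$ depend on $b_1$ only through its category in a partition of $\mathbb R$ into at most $r$ Borel sets. Then*

$$
\int_{[-R,R]^{k+3}}F(a,b)\,da\,db\le Cr^2\int_{[-L,L]^3}F(ob,b)\,db.\tag{6}
$$

Without the assumption on $b_1$ no such inequality can hold, as the function $F=|a-ob|^2$ shows.

### 4.2 The $3\times3$ design

The next lemma is formulated to cover both of the graphs $K_{3,3}$ and $K_4$.

**Lemma 4.3.** *Let a graph have vertices $a_1,\dots,a_k,b_1,b_2,b_3$, where $k\ge1$, every $a_i$ is adjacent to every $b_j$, and no two $a_i$ are adjacent. Let the vertices carry unit vectors in $\mathbb R^3$, any three linearly independent, with $|\gamma_e|\le2/3$ on the edges. There is $c>0$ such that the following holds whenever $r\ge1$ and $0<\varepsilon\le c/r^2$.*

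*Assign to each edge $e$ the standard bivariate normal distribution with correlation $(1+\varepsilon)\gamma_e$. After any discretization with at most $r$ categories at $b_1$, these distributions are the edge marginals of a joint distribution.*

*Proof.* Assume $\varepsilon\le1/6$, and let $P_e$ be the assigned density. Let $W\sim N(0,(1-2\varepsilon)I_3)$ and $Y_i=\langle W,v_i\rangle$. Let $B_e$ be the density of the two coordinates of $Y$ on the edge $e$.

The covariance matrix of $P_e$ exceeds that of $B_e$ by

$$
\varepsilon\begin{pmatrix}2&3\gamma_e\\3\gamma_e&2\end{pmatrix},
$$

which is positive semidefinite. Comparing the exponents and the normalizing constants, we obtain $B_e\le P_e/(1-2\varepsilon)$. Consequently the consistent family

$$
\nu_e=\frac{P_e-(1-3\varepsilon)B_e}{\varepsilon}
$$

satisfies $\nu_e\ge P_e$.

Take $\theta$ from Lemma 4.1. The numerator of $\nu_e$ vanishes at $\varepsilon=0$. For all sufficiently small $\varepsilon$, its derivative with respect to $\varepsilon$ is bounded in absolute value by a constant times $(1+Q_e)e^{-(1-\theta/2)Q_e/2}$. Together with $\nu_e\ge P_e$, this shows that (5) holds with one and the same $M$ for all sufficiently small $\varepsilon$. Lemma 4.1 yields $\nu=\Pi\mu$, where

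$$
\mu\ge-C_1\mathbf 1_{[-R,R]^V}
$$

and $R,C_1$ do not depend on $\varepsilon$.

Now let $(f_e)$ be as in (4), and regard $F=\sum_ef_e\ge0$ as a function on $\mathbb R^V$. Write $v_{a_i}=\sum_jo_{ij}v_{b_j}$. All the $o_{ij}$ are nonzero, because any three of the vectors are independent. So Lemma 4.2 applies to $F$, with some constants $L,C_2$.

The vector $Y$ lies in the subspace $a=ob$. The density of its $b$-part is at least some $c_1>0$ on $[-L,L]^3$, uniformly in $\varepsilon$. Therefore

$$
\begin{aligned}
\sum_e\int f_eP_e&=(1-3\varepsilon)\,\mathrm EF(Y)+\varepsilon\int F\mu\\
&\ge\Big(\frac{c_1}2-C_1C_2\,\varepsilon r^2\Big)\int_{[-L,L]^3}F(ob,b)\,db.
\end{aligned}
$$

This is nonnegative if $c$ is small enough, and (4) completes the proof. □

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for every $r\ge1$ and $0<\varepsilon\le c/r^2$, the system (2) passes the LFT at every discretization in which at least one of the six factor points has at most $r$ categories.*

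*Proof.* Assign the coordinate vectors of $\mathbb R^3$ to the points of $\beta$, and the rows of $O$ to the points of $\alpha$. The determinant of any three of these vectors is, up to sign, either 1 or an entry of $O$. Hence Lemma 4.3 applies. By symmetry, any of the six points can play the role of $b_1$. □

The number of unknowns in the LFT is the product of the six numbers of categories. By Theorems 3.2 and 4.4, the smallest such linear program that rejects (2) has of the order of $\varepsilon^{-3}$ unknowns.

**Corollary 4.5.** *Let $T$ be a design in which three points of one factor occur in all nine combinations with three points of another. Then, for all $r\ge2$,*

$$
\frac c{r^2}\le\varepsilon_r(T)\le\frac{2\sqrt3\pi}{(r-1)^2}.
$$

*Proof.* Use (2) with $\varepsilon=c/r^2$ on the six points, and let all other correlations be zero. Adjoining independent variables affects neither the deficit nor $r$-feasibility. The upper bound is Theorem 3.2. □

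### 4.3 Arbitrary two-factor designs

A graph has a *$K_4$ minor* if it contains four disjoint connected sets of vertices with an edge between every two of the sets. For a completely crossed $k\times l$ design this happens exactly when $k,l\ge3$.

We use the following theorem of Laurent (1997). Suppose that a graph has no $K_4$ minor, and that there are jointly distributed binary variables $\xi_i$ with $\Pr[\xi_i\ne\xi_j]=\pi^{-1}\arccos\rho_{ij}$ on its edges. (In other words, these numbers form a point of the cut polytope.) Then $\rho$ extends to a positive semidefinite matrix with unit diagonal.

**Theorem 4.6.** *Let $T$ be a design with two factors.*

1. *If its graph has no $K_4$ minor, a normal system on $T$ is selective if and only if it passes the LFT after splitting every output at its median.*
2. *If its graph has a $K_4$ minor, then for every $r$ there is an $r$-feasible normal system on $T$ that is not selective. It can be chosen with all correlations in $(-1,1)$.*

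*Proof.* Two standard jointly normal variables with correlation $\rho$ differ in sign with probability $\pi^{-1}\arccos\rho$. So the first statement follows from Laurent's theorem.

For the second, let $V_1,\dots,V_4$ be the sets forming the minor. Put $\rho_{ij}=1$ on edges within one of these sets, $\rho_{ij}=-(1+\varepsilon)/3$ on edges between two of them, and $\rho_{ij}=0$ on all other edges. If this system were selective, the variables $H_i$ would coincide almost surely within each $V_s$. The sum of the four resulting variables would have variance $-4\varepsilon$, which is impossible.

Given a discretization with at most $r$ categories per point, take the common refinement of the partitions within each $V_s$. It has at most $r^{|V|}$ categories. Apply Lemma 4.3 to $K_4$, with $k=1$ and the vertices of a regular tetrahedron as vectors, so that $\gamma_e=-1/3$. If $\varepsilon r^{2|V|}$ is small enough, we obtain a joint distribution of the four refined categories with the required pairwise marginals. Read off the original categories from these, and make the variables outside $V_1\cup\dots\cup V_4$ independent. This proves $r$-feasibility.

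Finally, add independent normal noise at every factor point, with positive variance smaller than the deficit. The system remains nonselective, and its correlations now lie in $(-1,1)$. For fixed values of the noise, a discretization of the new system is a discretization of the old one with shifted categories. A mixture of selective systems is selective, so $r$-feasibility is preserved. □

## 5. The Asymptotic Constant

Let $D_r$ be the infimum of $\mathrm E(X-q(X))^2$ over nonrandom Borel functions $q$ with at most $r$ values. The Panter–Dite formula states that $r^2D_r\to\sqrt3\pi/2$ (for a proof, see Graf & Luschgy, 2000, Theorem 6.2).

**Theorem 5.1.** *For every $r\ge2$, with the supremum taken over all finite designs with any number of factors,*

$$
\frac{D_r}{1-D_r}\le\sup_T\varepsilon_r(T)\le D_r^*.
$$

*Consequently,*

$$
\lim_{r\to\infty}r^2\sup_T\varepsilon_r(T)=\frac{\sqrt3\pi}2.
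$$

*Proof.* Only the lower bound remains to be shown. Fix $1<\lambda<1/(1-D_r)$, and let $n$ be large and even. Take $n$ factors, each with an *active* and a *passive* point, and allow the treatments with exactly two active points. Let outputs at active points have correlation $\rho=-\lambda/(n-1)$, and let all other correlations be zero.

With diagonal entries $1+d$, the smallest eigenvalue of the matrix on the active points is $1+d-\lambda$. So the deficit is $\lambda-1$, and it suffices to prove $r$-feasibility for large $n$.

The passive points can be given independent variables, and we ignore them. Fix a discretization and discard the categories of probability zero. Let $p_i(a)$ and $P_{ij}(a,b)$ be the resulting single and pairwise probabilities. We will represent $P$ as the family of marginals of a sum of nonnegative measures. All implied constants depend on $r$ and $\lambda$ only.

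*Step 1: Estimates for the tables.* Let $\ell(x,y)$ be the ratio of the standard bivariate normal density with correlation $\rho$ to that with correlation zero. Take norms with respect to the latter distribution. For fixed $s$ and small $\rho$,

$$
\|\ell\|_s\le2,\qquad\|1/\ell\|_s\le2,\qquad\|\ell-1-\rho xy\|_s=O(\rho^2).
$$

The last estimate follows from Taylor's formula, since $\partial^2\ell/\partial\rho^2$ is bounded by a polynomial times $e^{|\rho|(x^2+y^2)}$. Hölder's inequality with $s=20$ gives, for all categories,

$$
\tfrac12\big(p_i(a)p_j(b)\big)^{21/20}\le P_{ij}(a,b)\le2\big(p_i(a)p_j(b)\big)^{19/20}.\tag{7}
$$

Call a category *rare* if its probability is below $n^{-5}$. Let $m_i(a)$ be the conditional mean of $X$ on category $a$ of point $i$. For categories that are not rare, Hölder's inequality with $s=500$ gives

$$
m_i(a)=O(n^{0.01}),\qquad
\frac{P_{ij}(a,b)}{p_i(a)p_j(b)}=1-\frac\lambda n\,m_i(a)m_j(b)+O(n^{-1.9}).\tag{8}
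$$

*Step 2: Removing the rare categories.* Start with $W=P$, and remove the rare categories of all points one at a time, in order of increasing probability. We maintain that $W$ is consistent and that $P/2\le W\le P$ on the remaining categories.

To remove category $a$ of point $i$, subtract from $W$ the marginals of the nonnegative measure

$$
\mathbf 1[a_i=a]\;W_i(a)\prod_{j\ne i}\frac{W_{ij}(a,a_j)}{W_i(a)}.
$$

This preserves consistency. It annuls row $a$ of each table $W_{ij}$ and leaves the other rows of that table unchanged.

Write $p=p_i(a)$. Every other point has a category of probability at least $1/r$, so (7) gives $W_i(a)\ge\frac14(p/r)^{21/20}$. For $j,k\ne i$, the decrease in $W_{jk}(b,b')$, relative to $P_{jk}(b,b')$, is therefore

$$
\frac{W_{ij}(a,b)\,W_{ik}(a,b')}{W_i(a)\,P_{jk}(b,b')}
=O\Big(p^{17/20}\big(p_j(b)p_k(b')\big)^{-1/10}\Big)=O(p^{13/20}).
$$

Here we used $p_j(b),p_k(b')\ge p$. There are at most $rn$ removals, and $p^{13/20}\le n^{-13/4}$. So the bounds on $W$ persist, and at the end $W=P\,(1+O(n^{-2}))$ on the remaining categories.

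Let $\tilde p_i$ be $p_i$ conditioned on these categories. Let $y_i$ be $m_i$ centered with respect to $\tilde p_i$. By the Cauchy–Schwarz inequality, the centering constant is $O(n^{-2})$. Hence (8) gives

$$
\frac{W_{ij}(a,b)}{\tilde p_i(a)\tilde p_j(b)}=1-\frac\lambda n\,y_i(a)y_j(b)+O(n^{-1.9}).\tag{9}
$$

By the definition of $D_r$, we have $\sum_ap_i(a)m_i(a)^2\le1-D_r$. Thus, under $\tilde p_i$, the variance of $y_i$ is at most $1-D_r+o(1)$. Its third absolute moment is bounded, by Jensen's inequality.

*Step 3: Producing the negative correlation.* Fix $\eta>0$ with $(1-\eta)/\lambda>1-D_r$. Under the product of the $\tilde p_i$, put

$$
S=n^{-1/2}\sum_iy_i,\qquad\sigma^2=\operatorname{Var}S,\qquad\tau=\frac{1-\eta}\lambda-\sigma^2.
$$

Then $\tau\le1$, and $\tau$ is bounded away from zero. Let $g(t)=e^{-t^2/(2\tau)}$. Let $\mu$ be the probability measure with density $g(S)/\mathrm Eg(S)$ relative to the product measure.

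Write $S_{ij}$ for $S$ with the terms $i$ and $j$ omitted. For a function $h$ with bounded second and third derivatives, Taylor's formula and Lindeberg's replacement argument give

$$
\mathrm Eh(S_{ij})=\mathrm Eh(S)+O(n^{-1}),\qquad \mathrm Eh(S)=\mathrm Eh(\sigma X)+O(n^{-1/2}).
$$

Apply this to $g,g',g''$, and use

$$
\mathrm Eg(\sigma X+t)=\sqrt{\frac\tau{\sigma^2+\tau}}\;\exp\Big(-\frac{t^2}{2(\sigma^2+\tau)}\Big).
$$

We obtain

$$
\frac{\mathrm Eg(S_{ij})}{\mathrm Eg(S)}=1+O(n^{-1}),\qquad
\frac{\mathrm Eg'(S_{ij})}{\mathrm Eg(S)}=O(n^{-1/2}),\qquad
\frac{\mathrm Eg''(S_{ij})}{\mathrm Eg(S)}=-\frac\lambda{1-\eta}+O(n^{-1/2}).
$$

Expanding $g\big(S_{ij}+(y_i(a)+y_j(b))/\sqrt n\big)$ to second order now yields

$$
\frac{(\Pi\mu)_{ij}(a,b)}{\tilde p_i(a)\tilde p_j(b)}
=1+\xi_{ij}(a)+\xi_{ji}(b)-\frac{\lambda\,y_i(a)y_j(b)}{(1-\eta)n}+O(n^{-1.4}),\tag{10}
$$

where the functions $\xi_{ij}$ are $O(n^{-0.9})$.

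*Step 4: The remainder.* The family $Z=W-(1-\eta)\Pi\mu$ is consistent. The terms containing $y_iy_j$ in (9) and (10) cancel, leaving

$$
\frac{Z_{ij}(a,b)}{\tilde p_i(a)\tilde p_j(b)}=\eta-(1-\eta)\big(\xi_{ij}(a)+\xi_{ji}(b)\big)+O(n^{-1.4}).
$$

Since $\xi_{ij}\xi_{ji}=O(n^{-1.8})$, the table $Z_{ij}$ is, up to a factor $1+O(n^{-1.4})$, a product of a positive function of $a$ and a positive function of $b$. After normalizing $Z$ to total mass 1, we therefore have $Z_{ij}=Z_iZ_j\,(1+O(n^{-1.4}))$. For large $n$ it follows that

$$
Z_iZ_j+(n-1)(Z_{ij}-Z_iZ_j)
$$

is a probability table with marginals $Z_i$ and $Z_j$.

Choose a perfect matching of the $n$ points uniformly at random, and sample the matched pairs independently from these tables. Any two points are matched with probability $1/(n-1)$, so the resulting distribution has marginals $Z$.

Undo the normalization, and add $(1-\eta)\mu$ and the measures subtracted in Step 2. The sum is a joint distribution with marginals $P$. How large $n$ has to be does not depend on the discretization, so the system is $r$-feasible. Letting $\lambda\to1/(1-D_r)$ completes the proof. □

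## 6. Conclusion

For normal outputs, the worst-case resolution of the Linear Feasibility Test with $r$ categories is of order $r^{-2}$ in every design containing a $3\times3$ subdesign. Intervals achieve this order, and no choice of Borel categories improves it. Over all finite designs, intervals also achieve the best asymptotic constant. Among two-factor designs, a fixed number of categories gives a criterion only in those where the median split already does.

Some quantitative questions remain. We have not computed the constant $c$ of Theorem 4.4. The proof of Theorem 5.1 uses many factors, and we do not know whether two factors suffice to attain $\sqrt3\pi/2$. For incomplete two-factor designs that have a $K_4$ minor but no $3\times3$ subdesign, we have shown that $0<\varepsilon_r(T)\le D_r^*$ but have not determined the order.

## Appendix: Proofs of the Two Lemmas

### Proof of Lemma 4.1

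Let $N=|V|$. We construct a linear operator that approximately lifts the tails of an edge family to $\mathbb R^V$, and then remove its error by iteration.

*Step 1: Geometry.* For an edge $e=\{i,j\}$ and any vector $w$, the number $Q_e(\langle w,v_i\rangle,\langle w,v_j\rangle)$ is the squared length of the projection of $w$ on the plane spanned by $v_i,v_j$. Call this the plane of $e$. Put

$$
I_{ik}(x_i)=\{x_k:\ |x_k-\gamma_{ik}x_i|\le\kappa|x_i|\}.
$$

If $i\notin e$, then $v_i$ does not lie in the plane of $e$. By continuity and homogeneity we can choose $\kappa,\sigma>0$ so that $|\gamma_{ik}|+\kappa<1$ for all $i\ne k$, and

$$
Q_e(x)\le(1-\sigma)x_i^2\quad\text{if }i\notin e\text{ and }x_k\in I_{ik}(x_i)\text{ for all }k\ne i.\tag{A1}
$$

For $e=\{i,j\}$, let $\Omega_e$ be the set of $x_e=(x_i,x_j)$ with $x_j\notin I_{ij}(x_i)$ and $x_i\notin I_{ji}(x_j)$. Given $x_e$, let $w$ be the vector in the plane of $e$ with $\langle w,v_i\rangle=x_i$ and $\langle w,v_j\rangle=x_j$. Define the linear map

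$$
L_ex_e=\big((1-\zeta)\langle w,v_k\rangle\big)_{k\notin e}.
$$

Consider the value of $Q_{e'}$ at $(x_e,L_ex_e)$, where $e'\ne e$ and $x_e$ ranges over the compact set $\overline\Omega_e\cap\{Q_e=1\}$. If $e'$ is disjoint from $e$, this value is at most $(1-\zeta)^2$. If $e'$ shares the vertex $i$ with $e$, the two planes meet only along $v_i$, and $w$ is not parallel to $v_i$. In that case the value is below 1 already at $\zeta=0$.

Fix a small $\zeta>0$ and decrease $\sigma$ so that all these values are at most $1-2\sigma$. For all large $R$ we then have, for every $e'\ne e$,

$$
Q_{e'}(x)\le(1-\sigma)Q_e(x)\quad\text{on }
S_e=\big\{x:\ x_e\in\Omega_e\setminus[-R,R]^2,\ \ x_{V\setminus e}-L_ex_e\in[0,1]^{N-2}\big\}.\tag{A2}
$$

Put also

$$
S_i=\{x:\ |x_i|>R,\ \ x_k\in I_{ik}(x_i)\text{ for all }k\ne i\}.
$$

Choose $\theta>0$ with

$$
(2N+1)\theta\le\sigma/2,\qquad(1-\theta)(1+\kappa^2)>1+\theta.
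$$

In Steps 2 and 3, constants may depend on $M$ but not on $R$ or $\nu$. The symbol $o(1)$ refers to $R\to\infty$, uniformly in $\nu$.

*Step 2: The lifting operator.* For a consistent family $u$, let $\|u\|$ be the largest, over the edges, of the essential suprema of $|u_e|/\nu_e$ outside $[-R,R]^2$. We consider only families with $\|u\|<\infty$. For $|x_i|>R$ and a neighbor $j$ of $i$, put

$$
t_{ij}(u)=\int_{x_j\notin I_{ij}(x_i)}u_{ij}\,dx_j.
$$

By (5),

$$
C^{-1}e^{-(1+\theta)x_i^2/2}\le\nu_i\le Ce^{-(1-\theta)x_i^2/2},\qquad
t_{ij}(\nu)\le Ce^{-(1-\theta)(1+\kappa^2)x_i^2/2}.
$$

Hence $t_{ij}(\nu)=o(1)\,\nu_i$.

For each $j\ne i$, define a probability density $K_{ij}(x_j\mid x_i)$ on $I_{ij}(x_i)$. It equals $\nu_{ij}/(\nu_i-t_{ij}(\nu))$ if $j$ is adjacent to $i$, and it is uniform otherwise. In both cases $K_{ij}\le Ce^{\theta x_i^2}$ for large $R$.

Define the following functions on $\mathbb R^V$, the sum being taken over the neighbors of $i$:

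$$
\Lambda_iu=\mathbf 1_{S_i}\Big[u_i+\sum_{j\sim i}\Big(\frac{u_{ij}}{K_{ij}}-u_i+t_{ij}(u)\Big)\Big]\prod_{j\ne i}K_{ij},
\qquad\Lambda_eu=\mathbf 1_{S_e}\,u_e.
$$

Let $\Lambda$ be the sum of all the operators $\Lambda_i$ and $\Lambda_e$.

When $u=\nu$, every term in the sum over $j\sim i$ vanishes. Thus all $\Lambda_i\nu$ and $\Lambda_e\nu$ are nonnegative and integrable. For general $u$, each of $|u_i|$, $|u_{ij}|/K_{ij}$, and $|u_i-t_{ij}(u)|$ is at most $\|u\|\nu_i$ on $S_i$. Therefore

$$
|\Lambda_su|\le2N\|u\|\,\Lambda_s\nu\quad\text{for every vertex or edge }s.\tag{A3}
$$

*Step 3: The error.* Fix $e=\{i,j\}$. Since $|\gamma_{ij}|+\kappa<1$, the complement of $[-R,R]^2$ is the disjoint union of

$$
\{|x_i|>R,\ x_j\in I_{ij}(x_i)\},\qquad\{|x_j|>R,\ x_i\in I_{ji}(x_j)\},\qquad\Omega_e\setminus[-R,R]^2.
$$

In the definition of $\Lambda_iu$, the term belonging to a neighbor $k$ has mean zero under $K_{ik}$. It follows that the $e$-marginal of $\Lambda_iu$ equals $u_e+t_{ij}(u)K_{ij}$ on the first of the three sets, and zero elsewhere. Here

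$$
|t_{ij}(u)|K_{ij}\le\|u\|\,\frac{t_{ij}(\nu)}{\nu_i-t_{ij}(\nu)}\,\nu_e=o(1)\|u\|\nu_e.
$$

The same holds for $\Lambda_ju$ on the second set. The $e$-marginal of $\Lambda_eu$ equals $u_e$ on the third set, and zero elsewhere.

Now let $s$ be any vertex or edge other than $i,j,e$. Put $q=x_s^2$ if $s$ is a vertex, and $q=Q_s$ if it is an edge. On $S_s$ we have, by (A1), (A2), and the bounds of Step 2,

$$
q\ge R^2,\qquad|x|^2\le Cq,\qquad Q_e\le(1-\sigma)q,\qquad\Lambda_s\nu\le Ce^{-(1-2N\theta)q/2}.
$$

By (5) and the choice of $\theta$,

$$
\frac{\Lambda_s\nu}{\nu_e}\le Ce^{-\sigma q/4}\le Ce^{-\sigma R^2/8}\,e^{-|x|^2/C}.
$$

Integrating over the coordinates outside $e$ and using (A3), we find that the $e$-marginal of $\Lambda_su$ is $o(1)\|u\|\nu_e$ on the whole plane.

Put $\eta=1/(2N+1)$ and $\Theta u=u-\Pi\Lambda u$, which is again a consistent family. We can now fix $R$ so large that

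$$
\|\Theta u\|\le\eta\|u\|,\qquad\text{and}\qquad|(\Pi\Lambda u)_e|\le\eta\|u\|\nu_e\ \text{ on }[-R,R]^2.\tag{A4}
$$

*Step 4: Iteration.* Let

$$
\mu_1=\sum_{m\ge0}\Lambda\Theta^m\nu.
$$

By (A3) and (A4), the series converges in $L^1$, and

$$
\mu_1\ge\Big(1-\frac{2N\eta}{1-\eta}\Big)\Lambda\nu=0.
$$

The marginals of the partial sums are $\nu-\Theta^m\nu$. Hence the consistent family $w=\nu-\Pi\mu_1$ vanishes outside the squares $[-R,R]^2$. By (A4), it is bounded by $2M$ inside them.

It remains to apply the standard inclusion–exclusion extension. Let $l=2R$, and let $w_0$ be the common total mass of the $w_e$. Define $\mu_2$ to be zero outside $[-R,R]^V$, and inside put

$$
\mu_2=l^{-N}\Big[w_0+\sum_i(lw_i-w_0)+\sum_{e=\{i,j\}}\big(l^2w_{ij}-lw_i-lw_j+w_0\big)\Big].
$$

Each expression in round parentheses has mean zero over $[-R,R]$ in each of its own variables. It follows that $\Pi\mu_2=w$. Moreover, $|\mu_2|$ is bounded in terms of $N$, $R$, and $M$. The function $\mu=\mu_1+\mu_2$ has the required properties. □

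### Proof of Lemma 4.2

Put $F_0(b)=F(ob,b)$. Let $F_i(s,b)$ be the value of $F$ at the point obtained from $(ob,b)$ by adding $s$ to $a_i$. For fixed $b$ the function $F$ is additive in the coordinates of $a$, so

$$
F(a,b)=\sum_iF_i\big(a_i-(ob)_i,b\big)-(k-1)F_0(b)\le\sum_iF_i\big(a_i-(ob)_i,b\big).
$$

It therefore suffices to bound the integral of each $F_i(s,\cdot)$ over an arbitrary cube, uniformly for $s$ in a bounded interval.

Fix $i$, and use the coordinates $(z,w,v)=(o_{i1}b_1,o_{i2}b_2,o_{i3}b_3)$ for $b$. This change affects only the constants. In the new coordinates $(ob)_i=z+w+v$, and the $z$-axis is partitioned into at most $r$ categories. For $R\ge1$, put $L=12R$ and

$$
J(z)=\int_{[-L,L]^2}F_0(z,w,v)\,dw\,dv,\qquad\delta=\int_{-L}^LJ(z)\,dz.
$$

We prove that

$$
\int_{[-R,R]^3}F_i(s,b)\,db\le(2+512R^3r^2)\,\delta\qquad\text{for }|s|\le R.\tag{A5}
$$

*Step 1: An exchange identity.* Write $f=f_{i3}$ and

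$$
\Delta_{p,q}f(t,v)=f(t+p,v+q)-f(t+p,v)-f(t,v+q)+f(t,v).
$$

Let $z,z'$ belong to the same category. Put

$$
b=(z,w,v),\qquad b'=(z',w,v+q),\qquad t=z+w+v,\qquad p=z'-z+q.
$$

Exchange the coordinates $a_i$ of the points $(ob,b)$ and $(ob',b')$. In the sum of the two values of $F$, only the contribution of $f_{i3}$ changes. This gives

$$
F_i(p,b)+F_i(-p,b')=F_0(b)+F_0(b')-\Delta_{p,q}f(t,v).\tag{A6}
$$

Taking $z'=z$ and using $F\ge0$, we obtain

$$
F_i\big(s,(z,w,v)\big)\le F_0(z,w,v)+F_0(z,w,v+s)-\Delta_{s,s}f(z+w+v,v).\tag{A7}
$$

*Step 2: Two distant points of one category.* By Markov's inequality, the set of $z\in[0,1]$ with $J(z)\le2\delta$ has measure at least $1/2$. Some category meets this set in measure at least $1/(2r)$. That category contains points $z_1<z_2$ with

$$
J(z_1),\,J(z_2)\le2\delta,\qquad \frac1{8r}\le h:=\frac{z_2-z_1}2\le\frac12.
$$

Apply (A6) to $b=(z_1,w,v+h)$ and $b'=(z_2,w,v)$, so that $p=h$ and $q=-h$. The left side of (A6) is nonnegative, and $\Delta_{h,-h}f(t,v+h)=-\Delta_{h,h}f(t,v)$. Hence, for all $t$ and $v$,

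$$
-\Delta_{h,h}f(t,v)\le F_0(z_1,w,v+h)+F_0(z_2,w,v),\qquad w=t-z_1-v-h.\tag{A8}
$$

*Step 3: Passing from $h$ to $s$.* Define the averaging operator

$$
\mathcal M_sf(t,v)=\int_0^1\!\!\int_0^1f(t+s\xi,\,v+s\xi')\,d\xi\,d\xi'.
$$

For a bounded Borel function $g$ of one variable,

$$
\int_0^h\big[g(t+s+\xi)-g(t+\xi)\big]\,d\xi=\int_0^s\big[g(t+h+\xi)-g(t+\xi)\big]\,d\xi.
$$

Applying this in both variables of $f$ gives

$$
\mathcal M_h\Delta_{s,s}f=\frac{s^2}{h^2}\,\mathcal M_s\Delta_{h,h}f.\tag{A9}
$$

Fix $z\in[-R,R]$, and regard (A7) as an inequality between functions of $(t,v)$, with $w=t-z-v$. Apply $\mathcal M_h$ to it and integrate over $[-4R,4R]^2$.

On the left, the integrand is nonnegative, and every shifted square contains $[-3R,3R]^2$. So the result is at least the integral of $F_i(s,(z,w,v))$ over $(w,v)\in[-R,R]^2$. On the right, we use (A9) and then (A8). All arguments of $F_0$ remain in $[-L,L]^3$, and all changes of variables preserve area. Thus

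$$
\int_{[-R,R]^2}F_i\big(s,(z,w,v)\big)\,dw\,dv\le2J(z)+\frac{s^2}{h^2}\big(J(z_1)+J(z_2)\big)\le2J(z)+256R^2r^2\delta.
$$

Integration over $z\in[-R,R]$ gives (A5). □
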